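\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{assumptions}{Assumptions}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Risk}{\mathrm{R}_{\Sigma}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\hl}{\hat{\lambda}_n}

\title{A short proof that regularized gradient descent\\ needs no early stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
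\citet{SS25} showed that gradient descent on a sufficiently penalized least
squares objective has a generalization error that decreases monotonically to that
of ridge regression. We derive their theorem from the Pythagorean identity and a
geometric series, without computing a bias or a variance. The argument also
corrects two statements about the unpenalized algorithm.

We then give short proofs of their results on the data-driven choice of the
penalty. These proofs use no limit theorem of random matrix theory and need only
bounded fourth moments. For a deterministic signal, they extend the range of
consistency from $p=o(n^{5/4})$ to $p=o(n^2)$.
\end{abstract}

\section{Introduction}

Gradient descent for least squares is often stopped before it converges, because
further iterations reduce the bias at the price of a larger variance. In a linear
model with an isotropic random signal, the natural standard of comparison is ridge
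regression with its optimal penalty $\lambda^*$ \citep[cf.][]{AKT19}. The main
theorem of \citet[Theorem~2.5]{SS25} concerns regularized gradient descent (RGD),
which is run on the ridge objective itself. It says that, for a penalty
$\lambda\ge\lambda^*$, no iteration increases the generalization error, and that
this error tends to that of ridge regression. The same authors show that
$\lambda^*$ can be replaced by an estimator at no asymptotic cost, uniformly over
the iterations.

Monotonicity was proved earlier by \citet[Corollary~3]{Lolas20} for the limiting
risk of gradient flow. \citet[Theorem~10]{SLR24} obtained it independently for
general step-size schedules and zero initialization, working from explicit
formulas for the iterates and their risk. \citet[Proposition~3.11]{HRS25} treat an
in-sample risk with a deterministic signal. The proofs of \citet{Lolas20} and
\citet{SS25} first compute the bias and the variance. Since these move in opposite
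directions, a second calculation has to decide which of them prevails. The former
differentiates in time, and the latter expands the risk and completes a square.

In this paper we measure the distance from the iterates to the optimal ridge
estimator instead. The error of that estimator is uncorrelated with the data, so
the excess risk of RGD is exactly its mean squared distance from it. In this
decomposition every term is monotone, and there is no trade-off to resolve.

\subsection{Our contributions}

\begin{itemize}
\item We prove the main theorem of \citet{SS25}, including random initialization,
and their lower bound, from one orthogonality relation (cf.\
Section~\ref{sec:gen}). For $\lambda=0$, their limit lacks a term and their strict
inequality has an exception. We give counterexamples and prove the corrected
statements.

\item We prove their two consistency theorems (Theorems~3.4 and~3.12 there) by a
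single second moment bound. For a deterministic signal it allows $p=o(n^2)$, the
range obtained by \citet{Dicker14} for Gaussian data (cf.\
Section~\ref{sec:cons}).

\item We prove their theorem on data-driven RGD (Theorem~3.10 there) by
differentiating the recursion with respect to the penalty (cf.\
Section~\ref{sec:tuned}). The original proof needs the limit of the largest sample
eigenvalue, which is established through the Marchenko--Pastur law and the graph
enumeration of \citet{YBK88}. We need only a crude bound with a one-paragraph
proof.
\end{itemize}

All proofs are in the appendices and are self-contained. We do not revisit the
Stieltjes transform formulas of \citet{SS25} for the limiting ridge risk, on which
none of the above results depends.

\subsection{Notation and definitions}

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for
the Frobenius norm, $M^\dagger$ for the pseudoinverse, and
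$\|x\|_\Sigma^2=x^\top\Sigma x$. For an $n\times p$ design $X$ and a response
$y\in\mathbb R^n$, put
\[
S=n^{-1}X^\top X,\qquad b=n^{-1}X^\top y,\qquad \gamma_n=p/n .
\]
The eigenvalues of $S$ are $s_1\ge\dots\ge s_p\ge0$, with orthonormal eigenvectors
$v_1,\dots,v_p$, and $f(S)=\sum_jf(s_j)v_jv_j^\top$. The constant $C$ may change
from line to line but does not depend on $n$ or on the iteration number $t$.
Subscripts on $C$ indicate further dependence.

\section{Finite sample properties of regularized gradient descent}\label{sec:finite}

\subsection{Definition and risk measure}

For $\lambda\ge0$, the ridge estimator $\hb_R(\lambda)=(S+\lambda I_p)^\dagger b$
minimizes $x\mapsto\frac1{2n}\|y-Xx\|^2+\frac\lambda2\|x\|^2$. Gradient descent on
this function, with step size $\eta>0$ and starting point $\hb_0=\theta$, is the
recursion
\begin{equation}\label{eq:rec}
\hb_{t+1}=A\hb_t+\eta b,\qquad A=I_p-\eta(S+\lambda I_p).
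\end{equation}
Its solution is
\begin{equation}\label{eq:iter}
\hb_t=\hb_t(\lambda,\eta)=\eta\sum_{k=0}^{t-1}A^kb+A^t\theta .
\end{equation}
Given the positive semidefinite covariance matrix $\Sigma$ of a test feature
vector, the generalization error of an estimator $\hb$ of the signal $\beta$ is
\[
\Risk(\hb)=\E\bigl(\|\hb-\beta\|_\Sigma^2\,\big|\,X\bigr).
\]

\subsection{The random effects assumption}

Throughout Section~\ref{sec:finite} and Appendix~\ref{app:A} we condition on $X$
and omit this from the notation. We assume that $\beta$ and $u$ are independent
and centered, with
\begin{equation}\label{eq:model}
y=X\beta+u,\qquad \E(\beta\beta^\top)=\frac{\tau^2}{p}I_p,\qquad
\E(uu^\top)=\sigma^2I_n,\qquad \tau>0 .
\end{equation}
The starting point $\theta$ is square integrable and independent of $(\beta,u)$;
in particular, it may be deterministic. We set
\[
\lambda^*=\lambda_n^*=\frac{\sigma^2}{\tau^2}\gamma_n,\qquad
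\hb^*=\hb_R(\lambda^*).
\]

\subsection{Generalization error of RGD}\label{sec:gen}

The results of this section rest on the following identity. It involves the
nonnegative weights $w_j=v_j^\top\Sigma v_j$ and
$c_j=\tau^2p^{-1}s_j(s_j+\lambda^*)w_j$.

\begin{lemma}\label{lem:pyth}
Under \eqref{eq:model}, for every real function $f$ and every $p\times p$ matrix
$M$,
\[
\Risk\bigl(f(S)b+M\theta\bigr)=\Risk(\hb^*)
+\sum_{j:\,s_j>0}c_j\Bigl(\frac1{s_j+\lambda^*}-f(s_j)\Bigr)^2
+\E\|M\theta\|_\Sigma^2 .
\]
\end{lemma}

\begin{proposition}\label{prop:lower}
Under \eqref{eq:model}, $\Risk(\hb_t(\lambda,\eta))\ge\Risk(\hb^*)$ for all $t$,
$\lambda\ge0$ and $\eta>0$.

Suppose that $\lambda=0$, $\sigma>0$ and $t\ge1$, and let $N$ be the number of
distinct positive eigenvalues $s_j$ with $w_j>0$. The inequality is strict if
$N\ge3$. It is also strict if $N=2$, provided that $t$ is odd or $\eta s_1\le1$.
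\end{proposition}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model} and $\E(\theta\theta^\top)=\rho I_p$ for some $\rho\ge0$.
\begin{enumerate}[label=(\alph*)]
\item If $\lambda\ge\lambda^*$ and $\eta(s_1+\lambda)\le1$, then
$\Risk(\hb_t(\lambda,\eta))$ is nonincreasing in $t$.
\item If $\lambda\ge0$ and $\eta(s_1+\lambda)<2$, then
\[
\Risk(\hb_t(\lambda,\eta))\longrightarrow\Risk(\hb_R(\lambda))+\rho\tr(\Sigma P)
\qquad\text{as }t\to\infty,
\]
where $P$ is the orthogonal projector onto the null space of $S+\lambda I_p$. In
particular, the last term vanishes if $\lambda>0$, if $\rho=0$, or if $S$ is
invertible.
\end{enumerate}
\end{theorem}

\begin{remark}[On the case $\lambda=0$]
These statements differ from Proposition~2.4 and Theorem~2.5 of \citet{SS25} in
two places, and both changes are necessary.
\begin{enumerate}
\item Their limit omits the term $\rho\tr(\Sigma P)$. For $\lambda=0$, however,
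the algorithm never changes the component of $\theta$ in the null space of $X$. If
$\Sigma=I_p$, $p>n$ and $\rho>0$, the omitted term is at least $\rho(p-n)>0$.
\item They assert strict inequality whenever $N\ge2$. Take $n=p=2$, $\sigma=\tau$,
$\Sigma=I_2$, $S=\operatorname{diag}(8,3)$, $\theta=0$ and $\eta=1/6$. Then $N=2$
and $\lambda^*=1$, but
\[
\hb_2(0,\eta)=\eta(2I_2-\eta S)b=\operatorname{diag}(1/9,\,1/4)\,b=\hb^* .
\]
\end{enumerate}
\end{remark}

The ingredients of our proof are known. Lemma~\ref{lem:pyth} is an instance of the
orthogonality principle of linear estimation \citep[see, e.g.,][Chapter~3]{KSH00}.
For RGD it is equivalent to the formula that \citet[Lemma~2.3]{SS25} reach by
direct calculation. \citet{RDR21} also compare gradient descent with optimal ridge
regression one eigenvector at a time, and the equation
$(1-\eta s)^t=\lambda^*/(s+\lambda^*)$ behind Proposition~\ref{prop:lower} appears
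there. The observation that an over-regularized path never overshoots the optimal
ridge estimator is the final step in \citet[Corollary~3]{Lolas20}. The
simplification lies in combining that observation with orthogonality, after which
neither the risk of RGD nor that of ridge regression has to be evaluated.

\section{Data-driven tuning parameter selection}\label{sec:tuning}

The penalty $\lambda_n^*$ depends on the unknown $\sigma^2$ and $\tau^2$.
Following \citet{Dicker14}, \citet{SS25} estimate them by the method of moments.
It is convenient to write their estimators in terms of the trace-free Gram matrix
\[
D=n^{-1}XX^\top-\gamma_n\hat m_1I_n,\qquad \hat m_1=p^{-1}\tr(S).
\]
Put $\tilde m_2=p^{-1}\|D\|_F^2=p^{-1}\tr(S^2)-\gamma_n\hat m_1^2$. The estimators
are
\begin{equation}\label{eq:est}
\hat\tau_n^2=\frac{y^\top Dy}{n\,\tilde m_2},\qquad
\hat\sigma_n^2=\frac{\|y\|^2}{n}-\hat m_1\hat\tau_n^2,\qquad
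\hl=\min\Bigl\{\max\Bigl\{\frac{\hat\sigma_n^2}{\hat\tau_n^2}\gamma_n,\,
\lambda_1\Bigr\},\,\lambda_2\Bigr\},
\end{equation}
where $0<\lambda_1<\lambda_2$ are fixed and a ratio with zero denominator is set
to zero. This form exhibits them as a regression of $yy^\top$ on the Gram matrix,
in the manner of \citet{HE72}.

From now on $p$, $\Sigma$ and all distributions may depend on $n$, and
$m_k=p^{-1}\tr(\Sigma^k)$.

\begin{assumptions}
Let $y=X\beta+u$ with $X=Z\Sigma^{1/2}$.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} $\sup_n\|\Sigma\|<\infty$ and $\liminf_nm_2>0$.
\item\label{B2} The entries $z_{ij}$ of $Z$ and $u_i$ of $u$ are jointly
independent and centered, with $\E z_{ij}^2=1$, $\E u_i^2=\sigma_n^2$ and
uniformly bounded fourth moments.
\item\label{B3} (Random signal.) The entries $\beta_j$ are centered, independent
of each other and of $(Z,u)$, with $\E\beta_j^2=\tau_n^2/p$ and
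$\E\beta_j^4\le C/p^2$. Moreover, $\tau_n=\tau>0$ and $\sigma_n=\sigma>0$ are
constant, $\gamma_n\to\gamma\in(0,\infty)$, and
$\lambda_1<\gamma\sigma^2/\tau^2<\lambda_2$.
\item\label{B4} (Deterministic signal.) The vector $\beta$ is nonrandom,
$\tau_n=\|\beta\|$ is bounded, $p=o(n^2)$, and
$\beta^\top\Sigma^k\beta-\tau_n^2m_k\to0$ for $k=1,2$.
\end{enumerate}
\end{assumptions}

\begin{remark}[Discussion of the assumptions]
Assumptions (A1)--(A5) of \citet{SS25}, with their choice of $\lambda_1$ and
$\lambda_2$, imply \ref{B1}--\ref{B3}. The hypotheses of their Theorem~3.12 imply
\ref{B1}, \ref{B2} and \ref{B4}. We do not need moments of order $4+\varepsilon$,
Lebesgue densities, or a limiting spectral distribution for $\Sigma$.
\end{remark}

\subsection{Consistent estimators with and without random effects}\label{sec:cons}

The estimators \eqref{eq:est} are functions of four statistics. We collect these,
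and their targets, in the vectors
\[
T=\Bigl(\hat m_1,\ \tilde m_2,\ \frac{\|y\|^2}n,\ \frac{y^\top Dy}n\Bigr),\qquad
T^\beta=\bigl(m_1,\ m_2,\ \beta^\top\Sigma\beta+\sigma_n^2,\
\beta^\top\Sigma^2\beta\bigr).
\]

\begin{lemma}\label{lem:mom}
Under \ref{B1} and \ref{B2} there is a constant $C$ such that, for every
deterministic $\beta$,
\[
\E\|T-T^\beta\|\le C(1+\|\beta\|^2)\Bigl(\frac1{\sqrt n}+\frac{\sqrt p}{n}\Bigr).
\]
\end{lemma}

\begin{theorem}\label{thm:cons}
Assume \ref{B1}, \ref{B2}, and either \ref{B3} or \ref{B4}. Then
$\hat\sigma_n^2-\sigma_n^2\to0$ and $\hat\tau_n^2-\tau_n^2\to0$ in probability.
Under \ref{B3} we also have $\E|\hl-\lambda_n^*|=O(n^{-1/2})$.
\end{theorem}

The diagonal of $D$ is small because it is centered, and the off-diagonal entries
give U-statistics of order two. We handle these by the decomposition of
\citet{Hoeffding48}. The U-statistic arising from $y^\top Dy$ was analyzed under
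fourth moment conditions, with the same rate, by \citet{KV18}.

\subsection{Optimally tuned RGD}\label{sec:tuned}

Let $\hat s_1\ge0$ be any measurable function of $X$, thought of as an
approximation of $s_1$. We use the step size $\eta=1/(\hat s_1+\lambda)$ and
abbreviate
\[
\hb_t(\lambda)=\hb_t\bigl(\lambda,1/(\hat s_1+\lambda)\bigr),\qquad
\Delta_t=\bigl|\Risk(\hb_t(\hl))-\Risk(\hb_t(\lambda_n^*))\bigr| .
\]

\begin{theorem}\label{thm:tuned}
Assume \ref{B1}--\ref{B3}, and let $\theta$ be deterministic with
$\sup_n\|\theta\|<\infty$. The following limits hold in probability as
$n\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item $\Delta_t\to0$ for every fixed $t$.
\item If $\PP(\hat s_1\ge s_1/2)\to1$, then $\sup_t\Delta_t\to0$.
\item $\Risk(\hb_R(\hl))-\Risk(\hb_R(\lambda_n^*))\to0$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) contain Theorem~3.10 of \citet{SS25}, where uniformity in $t$
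requires $\PP(s_1<\hat s_1<K)\to1$ for a constant $K$. Our condition also admits
underestimates of $s_1$, such as the Rayleigh quotients produced by power
iteration. Part (c) is the optimality assertion of their Theorem~3.9, without the
formula for the limit. For ridge regression tuned by generalized cross-validation,
\citet{SD26} obtain rates under fourth moment conditions by resolvent methods.

\begin{thebibliography}{99}

\bibitem[Ali, Kolter and Tibshirani(2019)]{AKT19}
Ali, A., Kolter, J.~Z. and Tibshirani, R.~J. (2019).
A continuous-time view of early stopping for least squares.
\emph{Proceedings of AISTATS}. arXiv:1810.10082.

\bibitem[Dicker(2014)]{Dicker14}
Dicker, L.~H. (2014). Variance estimation in high-dimensional linear models.
\emph{Biometrika} \textbf{101} 269--284.

\bibitem[Haseman and Elston(1972)]{HE72}
Haseman, J.~K. and Elston, R.~C. (1972). The investigation of linkage between a
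quantitative trait and a marker locus. \emph{Behav. Genet.} \textbf{2} 3--19.

\bibitem[Hoeffding(1948)]{Hoeffding48}
Hoeffding, W. (1948). A class of statistics with asymptotically normal
distribution. \emph{Ann. Math. Statist.} \textbf{19} 293--325.

\bibitem[Hucker, Rei{\ss} and Stark(2025)]{HRS25}
Hucker, L., Rei{\ss}, M. and Stark, T. (2025). Comparing regularisation paths of
(conjugate) gradient estimators in ridge regression. arXiv:2503.05542.

\bibitem[Kailath, Sayed and Hassibi(2000)]{KSH00}
Kailath, T., Sayed, A.~H. and Hassibi, B. (2000). \emph{Linear Estimation}.
Prentice Hall.

\bibitem[Kong and Valiant(2018)]{KV18}
Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data
regime. arXiv:1805.01626.

\bibitem[Lolas(2020)]{Lolas20}
Lolas, P. (2020). Regularization in high-dimensional regression and classification
via random matrix theory. arXiv:2003.13723.

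\bibitem[Richards, Dobriban and Rebeschini(2021)]{RDR21}
Richards, D., Dobriban, E. and Rebeschini, P. (2021). Comparing classes of
estimators: When does gradient descent beat ridge regression in linear models?
arXiv:2108.11872.

\bibitem[Sonthalia, Lok and Rebrova(2024)]{SLR24}
Sonthalia, R., Lok, J. and Rebrova, E. (2024). On regularization via early
stopping for least squares regression. arXiv:2406.04425, revised version.

\bibitem[Stark and D\"ornemann(2026)]{SD26}
Stark, T. and D\"ornemann, N. (2026). Quantitative resolvent calculus for sample
covariance matrices. arXiv:2610.33087.

\bibitem[Stark and Steinberger(2025)]{SS25}
Stark, T. and Steinberger, L. (2025). Implicit vs.\ explicit regularization for
high-dimensional gradient descent. arXiv:2502.10578.

\bibitem[Wigner(1955)]{Wigner55}
Wigner, E.~P. (1955). Characteristic vectors of bordered matrices with infinite
dimensions. \emph{Ann. of Math.} \textbf{62} 548--564.

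\bibitem[Yin, Bai and Krishnaiah(1988)]{YBK88}
Yin, Y.~Q., Bai, Z.~D. and Krishnaiah, P.~R. (1988). On the limit of the largest
eigenvalue of the large dimensional sample covariance matrix.
\emph{Probab. Theory Related Fields} \textbf{78} 509--521.

\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:finite}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:pyth}]
Since $b=S\beta+n^{-1}X^\top u$ and $\sigma^2/n=\lambda^*\tau^2/p$,
\[
\E(\beta b^\top)=\frac{\tau^2}pS,\qquad
\E(bb^\top)=\frac{\tau^2}p(S+\lambda^*I_p)S .
\]
Hence $\hb^*-\beta=(S+\lambda^*I_p)^\dagger b-\beta$ is uncorrelated with $b$.
Both vectors are centered and independent of $\theta$. The three summands in
\[
f(S)b+M\theta-\beta
=(\hb^*-\beta)+\bigl(f(S)-(S+\lambda^*I_p)^\dagger\bigr)b+M\theta
\]
therefore have vanishing cross moments, so their expected squared
$\Sigma$-seminorms add. The second moment matrix of the middle summand is a
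function $g(S)$ of $S$, and its contribution $\tr(\Sigma g(S))=\sum_jw_jg(s_j)$ is
the sum in the statement.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The inequality follows from \eqref{eq:iter} and Lemma~\ref{lem:pyth}. For
$\lambda=0$ we have $f(s)=(1-(1-\eta s)^t)/s$, so equality requires $N$ distinct
positive solutions of
\[
\varphi(s):=(1-\eta s)^t(s+\lambda^*)=\lambda^* .
\]
On $[0,1/\eta)$, the function $\log\varphi$ is strictly concave and
$\varphi(0)=\lambda^*$, which leaves at most one positive solution. On
$[1/\eta,\infty)$, the function $\varphi$ starts at zero, and is nonpositive for
odd $t$ and strictly increasing for even $t$. There is thus at most one further
solution, and it requires $t$ even and $s>1/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a_j=1-\eta(s_j+\lambda)$. By \eqref{eq:iter} and Lemma~\ref{lem:pyth},
\[
\Risk(\hb_t)=\Risk(\hb^*)
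+\sum_{j:\,s_j>0}c_j\Bigl(\frac1{s_j+\lambda^*}-\eta\sum_{k=0}^{t-1}a_j^k\Bigr)^2
+\rho\sum_{j=1}^pw_ja_j^{2t}.
\]

(a) Here $0\le a_j\le1$, so the last sum is nonincreasing. For $s_j>0$, the
geometric sum $\eta\sum_{k<t}a_j^k$ increases to
$1/(s_j+\lambda)\le1/(s_j+\lambda^*)$. Each bracket is therefore nonnegative and
nonincreasing.

(b) Here $|a_j|<1$, except that $a_j=1$ when $s_j+\lambda=0$. So the last term
tends to $\rho\tr(\Sigma P)$, and the geometric sums tend to $1/(s_j+\lambda)$. By
Lemma~\ref{lem:pyth} with $M=0$, the first two terms then tend to
$\Risk(\hb_R(\lambda))$.
\end{proof}

\section{Proofs of Section~\ref{sec:tuning}}\label{app:B}

Let $z$ have independent centered entries with unit variances and bounded fourth
moments. For a symmetric matrix $M$,
\begin{equation}\label{eq:quad}
\Var(z^\top Mz)=\sum_jM_{jj}^2\Var(z_j^2)+2\sum_{j\ne k}M_{jk}^2\le C\|M\|_F^2 .
\end{equation}
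The upper bound extends to all square matrices by symmetrization.

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Put $B=1+\|\beta\|^2$ and let $x_i^\top$ be the rows of $X$. From \eqref{eq:quad}
and \ref{B1} we get, in turn, for all matrices $M$ and vectors $a$,
\begin{equation}\label{eq:rows}
\Var(x_i^\top Mx_i)\le C\|M\|_F^2,\qquad \E(a^\top x_i)^4\le C\|a\|^4,\qquad
\E y_i^4\le CB^2 .
\end{equation}
The coordinates $T_1=n^{-1}\sum_i\|x_i\|^2/p$ and $T_3=n^{-1}\sum_iy_i^2$ are
averages of independent variables. They are unbiased for their targets and have
variance at most $CB^2/n$. The other two coordinates are
\begin{align*}
T_2&=\frac1p\sum_iD_{ii}^2+\frac1{n^2}\sum_{i\ne j}
\Bigl\langle\frac{x_ix_i^\top}{\sqrt p},\frac{x_jx_j^\top}{\sqrt p}\Bigr\rangle,\\
T_4&=\frac1n\sum_iD_{ii}y_i^2+\frac1{n^2}\sum_{i\ne j}\langle y_ix_i,y_jx_j\rangle,
\end{align*}
where matrices are regarded as vectors in $\mathbb R^{p^2}$.

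The $D_{ii}$ are the deviations of the numbers $\|x_i\|^2/n$ from their average.
Centering at their common expectation instead can only increase the sum of
squares, so
\[
\E\sum_iD_{ii}^2\le n^{-2}\sum_i\Var(\|x_i\|^2)\le Cp/n .
\]
The first sum in $T_2$ thus has mean at most $C/n$. By the Cauchy--Schwarz
inequality, the first sum in $T_4$ has absolute mean at most $CB\sqrt p/n$.

To the sums over $i\ne j$ we apply Lemma~\ref{lem:U}. By \eqref{eq:rows}, the
vectors $x_ix_i^\top/\sqrt p$ satisfy its hypotheses with $d=p^2$, $K=C/p$ and
$\|\mu\|^2=m_2\le C$. The vectors $y_ix_i$ have mean $\Sigma\beta$ and
$\E(y_i\,a^\top x_i)^2\le CB\|a\|^2$, so they satisfy them with $d=p$, $K=CB$ and
$\|\mu\|^2=\beta^\top\Sigma^2\beta\le CB$. In both cases the expected error is at
most $CB(n^{-1/2}+\sqrt p/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Let $T^*=(m_1,\,m_2,\,\tau_n^2m_1+\sigma_n^2,\,\tau_n^2m_2)$. Under \ref{B4},
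Lemma~\ref{lem:mom} gives $\E\|T-T^*\|\to0$. Under \ref{B3}, the bound
\eqref{eq:quad} with $z=\sqrt p\,\beta/\tau$ gives $\E\|T^\beta-T^*\|^2\le C/p$.
Applying Lemma~\ref{lem:mom} conditionally on $\beta$, we then obtain
$\E\|T-T^*\|=O(n^{-1/2})$.

The map $T\mapsto(\hat\tau_n^2,\hat\sigma_n^2)=(T_4/T_2,\ T_3-T_1T_4/T_2)$ sends
$T^*$ to $(\tau_n^2,\sigma_n^2)$. For large $n$, the vector $T^*$ is bounded and
$m_2$ is bounded away from zero. The map is therefore Lipschitz on a ball around
$T^*$, with radius and constant independent of $n$, and consistency follows. Under
\ref{B3} the same holds, on a smaller ball, for $T\mapsto\hl$, which sends $T^*$
to $\lambda_n^*$ for large $n$. Since this map is bounded, the inequality
$|\hl-\lambda_n^*|\le C\|T-T^*\|$ holds outside the ball as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
Take $n$ so large that $\lambda_n^*\in[\lambda_1,\lambda_2]$, and let $\lambda$
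range over this interval with the data held fixed. For
$\eta=1/(\hat s_1+\lambda)$ we have $A=\eta(\hat s_1I_p-S)$, and \eqref{eq:rec}
reads
\[
(\hat s_1+\lambda)\hb_{t+1}=(\hat s_1I_p-S)\hb_t+b .
\]
Differentiating in $\lambda$ gives $\hb_{t+1}'=A\hb_t'-\eta\hb_{t+1}$ with
$\hb_0'=0$. This is \eqref{eq:rec} again, with $-\hb_{t+1}$ in place of $b$. Put
\[
L_t=\sup_{\lambda\in[\lambda_1,\lambda_2]}
\Bigl(1+\|A\|^t+\eta\sum_{k=0}^{t-1}\|A\|^k\Bigr),
\]
which depends only on $X$. Solving the two recursions yields
\[
\max_{k\le t}\|\hb_k\|\le CL_t(1+\|b\|),\qquad
\|\hb_t'\|\le L_t\max_{k\le t}\|\hb_k\| .
\]
Let $W=1+\|\beta\|^2+\|y\|^2/n$. Since $\|b\|^2\le s_1\|y\|^2/n$,
\[
\Bigl|\frac{d}{d\lambda}\|\hb_t-\beta\|_\Sigma^2\Bigr|
\le2\|\Sigma\|\,\|\hb_t'\|\,\bigl(\|\hb_t\|+\|\beta\|\bigr)\le CL_t^3(1+s_1)W .
\]
We apply the mean value theorem between $\hl$ and $\lambda_n^*$ for each outcome
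and then take conditional expectations. This gives, for all $t$,
\begin{equation}\label{eq:key}
\Delta_t\le CL_t^3(1+s_1)\,\varepsilon_n,\qquad
\varepsilon_n=\E\bigl(W|\hl-\lambda_n^*|\,\big|\,X\bigr).
\end{equation}
By \eqref{eq:rows} and $\E\|\beta\|^4\le p\sum_j\E\beta_j^4\le C$, we have
$\E W^2\le C$. As $|\hl-\lambda_n^*|\le\lambda_2$, the Cauchy--Schwarz inequality
and Theorem~\ref{thm:cons} give $\E\varepsilon_n=O(n^{-1/4})$. Together with
Lemma~\ref{lem:norm}, this shows that
\begin{equation}\label{eq:power}
(1+s_1)^k\varepsilon_n\longrightarrow0\quad\text{in probability, for every fixed }k .
\end{equation}
In view of \eqref{eq:key} and \eqref{eq:power}, it remains to bound $L_t$ by a
power of $1+s_1$.

(a) We always have $\eta\le1/\lambda_1$ and $\|A\|\le1+s_1/\lambda_1$. Hence
$L_t\le C_t(1+s_1)^t$.

(b) If $\hat s_1\ge s_1/2$, then $\|A\|\le\eta\hat s_1=1-\eta\lambda$. Hence
$L_t\le2+1/\lambda_1$ for all $t$.

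(c) We have $\|\hb_R(\lambda)\|\le\|b\|/\lambda_1$ and
$\|\hb_R'(\lambda)\|\le\|b\|/\lambda_1^2$. The derivation of \eqref{eq:key}
therefore applies to the ridge estimator, with a constant in place of $L_t$.
\end{proof}

\section{Further technical results}\label{app:C}

\begin{lemma}\label{lem:U}
Let $\xi_1,\dots,\xi_n$ be independent random vectors in $\mathbb R^d$ with common
mean $\mu$ and $\|\Cov(\xi_i)\|\le K$. Then
\[
\E\Bigl|\frac1{n^2}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle-\|\mu\|^2\Bigr|
\le\frac{\|\mu\|^2}n+\frac{2\sqrt K\,\|\mu\|}{\sqrt n}+\frac{2K\sqrt d}n .
\]
\end{lemma}

\begin{proof}
With $\zeta_i=\xi_i-\mu$, the expression inside the absolute value equals
\[
-\frac{\|\mu\|^2}n+\frac{2(n-1)}{n^2}\sum_i\langle\mu,\zeta_i\rangle
+\frac2{n^2}\sum_{i<j}\langle\zeta_i,\zeta_j\rangle .
\]
Each sum has centered, uncorrelated terms. Their variances are at most
$K\|\mu\|^2$ in the first sum, and equal $\tr(\Cov(\xi_i)\Cov(\xi_j))\le K^2d$ in
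the second.
\end{proof}

The last lemma is the walk count of \citet{Wigner55} in its crudest form. Only
walks of a fixed length occur, so they need not be classified.

\begin{lemma}\label{lem:norm}
Assume \ref{B1}, \ref{B2} and $p=O(n)$. Then $s_1=O_{\PP}(n^\delta)$ for every
$\delta>0$.
\end{lemma}

\begin{proof}
Fix an integer $k\ge3/\delta$, put $h=n^{1/2+1/k}$, and let $Q$ have entries
$q_{ij}=h^{-1}z_{ij}\mathbf 1\{|z_{ij}|\le h\}$. Then
$\PP(Z\ne hQ)\le Cnp/h^4\to0$. Moreover,
\[
|\E q_{ij}^m|\le h^{-2}\le1/n\qquad\text{for every integer }m\ge1 .
\]
For $m\ge2$ this follows from $|q_{ij}|\le1$, and for $m=1$ from
$\E q_{ij}=-h^{-1}\E(z_{ij}\mathbf 1\{|z_{ij}|>h\})$. Expand
$\tr((Q^\top Q)^k)$ as a sum over closed walks of length $2k$ in the complete
bipartite graph on $n+p$ vertices. A walk with $r$ distinct vertices uses at least
$r-1$ distinct edges, so by independence its term has expectation at most
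$n^{1-r}$ in absolute value. There are at most $(n+p)^rr^{2k}$ such walks. Hence
\[
\E\|Q\|^{2k}\le\E\tr\bigl((Q^\top Q)^k\bigr)
\le\sum_{r=1}^{2k}(n+p)^rr^{2k}n^{1-r}\le C_kn .
\]
On the event $Z=hQ$ we conclude that
$s_1\le\|\Sigma\|\,n^{2/k}\|Q\|^2=O_{\PP}(n^{3/k})$.
\end{proof}

\end{document}
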